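\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\se}{\mathrm{se}}

\title{\textbf{Confidence intervals for linear models with arbitrary stationary errors: optimal length and classification of the designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed-design linear model with strictly stationary errors, and ask for confidence intervals that have their nominal coverage at every sample size and for every such error process. For any full rank design and any linear function of the parameter, we determine the smallest radius that such an interval can have under Gaussian white noise. The bounds match up to an arbitrarily small tolerance on the level, and up to factors depending only on this tolerance and on the number of regressors.

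We then classify the designs with a fixed number of regressors whose leverage does not accumulate at the ends of the sample, treating the polynomial trends of the model as nuisance terms. The least squares rate can be kept under Hannan's condition, for all the other parameters, if and only if the design stays away from an explicit family of seasonal trends. When the maximal leverage tends to zero, the usual asymptotic intervals can be matched to first order if and only if the rest of the design is asymptotically orthogonal to all sinusoids.
\end{abstract}

\section{Introduction}

Consider the regression model
\[
Y=X\beta+\epsilon ,
\]
in which $X$ is a deterministic $n\times p$ matrix and $(\epsilon_i)_{i\in\ZZ}$ is strictly stationary.

Our starting point is the paper of Caron and Dede \cite{CD}, which rests on the Central Limit Theorem of Hannan \cite{Han}. They single out the regular designs, which include ANOVA designs and regularly varying columns. For these designs, dependence changes the limiting covariance of the least squares estimator by a scalar factor only, and they estimate this factor consistently. Confidence intervals and tests follow; see \cite{Car,CDM} for general designs and an implementation. The guarantee is pointwise: the sample size from which the coverage is approximately right depends on the unknown error process. This is a real defect. Spectral densities cannot be estimated uniformly well over large classes \cite{Pot}, and the usual autocorrelation robust tests often have size one \cite{PrP}.

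In this paper we determine when the defect can be repaired, and at what price. Call a confidence set \emph{honest} if it has its nominal coverage at the given sample size for every stationary error process. No moment, mixing or ergodicity assumption is made. We shall see that this is the same as uniform coverage over Hannan's class. There are three main results.

\begin{enumerate}
\item For every full rank design, the optimal radius of an honest set is governed by one deterministic quantity $\omega(\alpha)$, which measures how well a stationary sequence can imitate the regressors. An interval centered at the least squares estimator is optimal, up to a small change of level and to factors that do not depend on $n$ or on the entries of $X$ (Theorem~\ref{th:finite}).
\item Let $p$ be fixed. Honest intervals can keep the least squares rate under Hannan's condition exactly when $\omega$ stays bounded at each level. Under two conditions on the leverages, they can match the asymptotic interval to first order exactly when $\omega$ tends to zero at each level (Theorem~\ref{th:asym}).
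\item Under the leverage conditions, these two properties reduce to explicit geometric conditions on the columns of $X$, once polynomial trends are set aside (Theorem~\ref{th:geom}).
\end{enumerate}

The regular designs of \cite{CD} turn out to behave in very different ways. In an ANOVA design with a fixed number of consecutive groups of comparable sizes, differences of group means have honest intervals of length $O(n^{-1/2})$, but the asymptotic constant cannot be kept. In the model $Y_i=\beta_1+\beta_2i^{\gamma}+\epsilon_i$, with $\gamma>-1/2$ and $\gamma\ne0$, the slope has honest intervals at the least squares rate if and only if $\gamma\neq1$.

The closest work is that of P\"otscher and Preinerstorfer \cite{PP1,PP2}. Working with Gaussian stationary errors and some related families, they give conditions for the existence of a fixed critical value that controls the size of an autocorrelation robust statistic. These conditions are often necessary. They involve products of polynomials and sinusoids, and they fail for tests on polynomial trends. We instead allow all stationary laws and all procedures, and we determine the length of the intervals.

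Exact tests are known for exchangeable errors \cite{LB}, and asymptotic robustness to correlated errors is known for random regressors \cite{ZDZW}. Harris \cite{Har} obtains an exact test of independence between two series, one of them stationary, by comparing a statistic with its time shifts; see also the serial test of Besag and Clifford \cite{BC}. We use a variant of his counting argument. It does not apply directly to regression, because residuals are not stationary, and the nuisance coefficients may be arbitrarily large. Our main tool, Lemma~\ref{lem:glue}, removes this obstacle. It shows that, when an observable statistic is bounded, the vector of residuals lies with high probability at a bounded Euclidean distance from a stationary process, whatever the law of the errors. The description of optimal intervals through a modulus is in the spirit of Donoho \cite{Don}.

Section 2 introduces honest sets and states the results on their optimal length. Section 3 contains the classification, and Section 4 applies it to regular designs and to designs with a continuous spectral measure. The proofs are given in Section 5.

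\section{Honest confidence sets and their optimal length}

\subsection{Notations and definitions}

Let $W=\{1,\dots,n\}$. Vectors indexed by $W$ are extended by zero to $\ZZ$. For $J\subset\ZZ$, the norm and the distance of $\ell^2(J)$ are written $\|\cdot\|_J$ and $\dist_J$. Without a subscript they refer to $W$, or to the whole support of a finitely supported vector. The shift is $(S^hx)_i=x_{i+h}$. A \emph{block} is a set of consecutive integers.

The matrix $X$ has rank $p$. Its column space is $V$, the orthogonal projection on $V$ is $P$, and $\hat\epsilon=(I-P)Y$ is the vector of residuals. We write $W_s=W+s$ and $V_s=S^{-s}V$ for the translated window and design.

After rescaling, any nonzero linear function of $\beta$ and its least squares estimator can be written
\[
\theta=\langle a,X\beta\rangle,\qquad \hat\theta=\langle a,Y\rangle,\qquad a\in V,\quad \|a\|=1 .
\]
We call $a$ a \emph{contrast}. With this normalization, the least squares rate corresponds to intervals of bounded length.

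\begin{defi}[Honest set]
A confidence set $C=C(Y)$, possibly randomized, is honest at level $\alpha$ if $\PP(\theta\notin C)\le\alpha$ for every $\beta$ and every strictly stationary process $\epsilon$.
\end{defi}

Let us recall Hannan's framework. We have $\epsilon_i=\epsilon_0\circ\mathbb T^i$, where $\mathbb T$ is an invertible measure preserving map, and $\cF_i=\mathbb T^{-i}\cF_0$ is a non-decreasing filtration. Put $\mathcal P_j=\EE(\cdot|\cF_j)-\EE(\cdot|\cF_{j-1})$. We say that $\epsilon$ belongs to the class $\cH$ if $\cF_{-\infty}$ is trivial, $\epsilon_0$ is centered, square integrable and $\cF_\infty$-measurable, and
\[
\Theta=\sum_{k\in\ZZ}\|\mathcal P_0(\epsilon_k)\|_{\mathbb L^2}<\infty .
\]
As in other problems of Bahadur--Savage type \cite{BS}, this qualitative assumption gives no help with uniform coverage.

\begin{prop}\label{prop:class}
If $\PP(\theta\notin C)\le\alpha$ for every $\beta$ and every bounded process of $\cH$, then $C$ is honest at level $\alpha$.
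\end{prop}

\subsection{The optimal radius in finite samples}

\begin{defi}[Modulus]
For $0<\alpha<1$, let $\omega(\alpha)\in[0,\infty]$ be the infimum of the numbers $L\geq0$ such that
\[
\PP\big(\dist(Z,V)\le1,\ |\langle a,Z\rangle|>L\big)\le\alpha
\]
for every strictly stationary process $Z$.
\end{defi}

By monotone convergence and scaling, every stationary $Z$ satisfies
\begin{equation}\label{eq:omega}
\PP\big(\dist(Z,V)\le t,\ |\langle a,Z\rangle|>t\,\omega(\alpha)\big)\le\alpha,\qquad t>0 .
\end{equation}

Let $\rho(\alpha,\delta)$ be the infimum of the numbers $L$ for which some honest set of level $\alpha$ satisfies
\begin{equation}\label{eq:rho}
\PP\big(C\subset[\theta-L,\theta+L]\big)\ge1-\delta\quad\text{for all }\beta,
\end{equation}
when the errors are i.i.d.\ $N(0,1)$.

For $|s-t|<n$, let $Q_{s,t}=Q_{t,s}$ be the orthogonal projection on the space
\[
\{(v+v')\mathbf 1_{W_s\cap W_t}:\ v\in V_s,\ v'\in V_t\},
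\]
whose dimension is at most $2p$. Our intervals use the statistic
\[
\hat\sigma^2=\frac1n\sum_{|t|<n}\|Q_{0,t}\hat\epsilon\|^2 .
\]
For $\sigma>0$ and $0<\delta<\alpha$, put
\begin{equation}\label{eq:interval}
C(\alpha,\delta,\sigma)=\Big\{x:\ |x-\hat\theta|\le\frac{8\sigma}{\delta}\big(1+\omega(\alpha-\delta)\big)\Big\}
\end{equation}
if $\hat\sigma\le\sigma$, and $C(\alpha,\delta,\sigma)=\mathbb R$ otherwise.

\begin{theo}\label{th:finite}
Let $X$ be any $n\times p$ matrix of rank $p$ and let $a$ be any contrast. The interval \eqref{eq:interval} is honest at level $\alpha$ for all $\sigma>0$ and $0<\delta<\alpha<1$. If moreover $\alpha+2\delta<1$, then
\[
\delta\,\big(1+\omega(\alpha+2\delta)\big)\ \le\ \rho(\alpha,\delta)\ \le\ 25\sqrt p\;\delta^{-3/2}\big(1+\omega(\alpha-\delta)\big).
\]
With $\sigma^2=8p/\delta$ and $L$ equal to this upper bound, the interval satisfies \eqref{eq:rho} for all centered errors whose covariance matrix is at most the identity.
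\end{theo}

\begin{Rem}
The choice of $\sigma$ affects the length but never the coverage, and $\omega$ may be replaced in \eqref{eq:interval} by any upper bound. The intervals of the next theorem need no knowledge of the scale of the errors. We have not tried to make the constants small.
\end{Rem}

\subsection{Comparison with Hannan's theorem}

From now on $p$ is fixed, and $X$ and $a$ depend on $n$ in an arbitrary way. Let $\se_n^2=\operatorname{Var}(\hat\theta)$, and let $z_\alpha$ be defined by $\PP(|N(0,1)|>z_\alpha)=\alpha$. The asymptotic intervals of \cite{CD,Car} estimate $\hat\theta\pm z_\alpha\se_n$.

\begin{defi}
A sequence of contrasts has the \emph{rate property} \textup{(R)} if, for every $\alpha\in(0,1)$, there are honest sets $C_n$ of level $\alpha$ such that
\[
\sup_{x\in C_n}|x-\theta|=O_{\PP}(1).
\]
It has the \emph{oracle property} \textup{(O)} if they can be chosen such that
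\[
\sup_{x\in C_n}|x-\hat\theta|\le z_\alpha\se_n+o_{\PP}(1).
\]
Both requirements are for $n\to\infty$, for each error process of $\cH$, and uniformly in $\beta$. The sets $C_n$ may not depend on the law of the errors.
\end{defi}

Two conditions on the design will be used. Let $b_n(\delta)$ be the supremum of $\|v\|_{W\setminus(\delta n,\,n-\delta n]}$ over the unit vectors $v$ of $V$. The first condition keeps the leverage away from the ends of the sample:
\begin{equation}
\lim_{\delta\to0}\limsup_{n\to\infty}b_n(\delta)=0 .\tag{B}
\end{equation}
The second is the Lindeberg condition, which follows from Hannan's assumptions on the design:
\begin{equation}
\lim_{n\to\infty}\max_{1\le i\le n}P_{ii}=0.\tag{L}
\end{equation}

\begin{theo}\label{th:asym}
\leavevmode
\begin{enumerate}
\item[(i)] A sequence of contrasts has property \textup{(R)} if and only if $\limsup_n\omega_n(\alpha)<\infty$ for every $\alpha\in(0,1)$.
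\item[(ii)] Under \textup{(B)} and \textup{(L)}, it has property \textup{(O)} if and only if $\omega_n(\alpha)\to0$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theo}

In case (ii), inverting the interval gives a test whose size is at most $\alpha$ for every $n$ and every stationary process. Under Hannan's condition with $\liminf\se_n>0$, its asymptotic local power is at least that of the least squares test with known variance.

\section{Classification of the designs}

Fix $r\ge0$, and let $\cN$ be the space of polynomial sequences of degree less than $r$. Thus $\cN=\{0\}$ if $r=0$, and $r=1$ corresponds to an intercept. We assume that $V$ contains the restrictions to $W$ of the elements of $\cN$, and we write $U$ for their orthogonal complement in $V$. A contrast belongs to $U$ exactly when adding a trend of $\cN$ to the mean leaves $\theta$ unchanged.

For $q\ge1$, let $\mathcal E_q$ be the set of complex sequences $w$ such that
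\[
S^qw-\mu w\in\cN+\ii\cN\quad\text{for some }\mu\in\mathbb C\setminus\{0\}.
\]
Up to a complex polynomial of degree less than $r$, these are the seasonal trends
\[
w_i=\zeta^i\pi_i\qquad\text{and}\qquad w_i=c\,i^r+\pi_i,
\]
where $\zeta\ne0$ and $c$ are complex numbers and $\pi$ has period $q$. If $U\ne\{0\}$, define
\[
\Delta_n(q)=\inf\big\{\|u-w\|_W:\ u\in U+\ii U,\ \|u\|=1,\ w\in\mathcal E_q\big\}
\]
and
\[
\tau(a)=\frac1{\sqrt n}\sup_\lambda\Big|\sum_ja_je^{\ii j\lambda}\Big|,\qquad
\tau_n=\sup\{\tau(a):\ a\in U,\ \|a\|=1\}.
\]

\begin{theo}\label{th:geom}
If a contrast is not in $U$, then $\omega(\alpha)=\infty$ for every $\alpha\in(0,1)$. Assume next that $U\ne\{0\}$ and that \textup{(B)} holds.
\begin{enumerate}
\item[(i)] Every sequence of contrasts in $U$ has property \textup{(R)} if and only if
\[
\liminf_{n\to\infty}\Delta_n(q)>0\quad\text{for every }q\ge1 .
\]
\item[(ii)] Under \textup{(L)}, every sequence of contrasts in $U$ has property \textup{(O)} if and only if $\tau_n\to0$.
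\end{enumerate}
\end{theo}

A stationary process can imitate a seasonal trend over a long stretch, provided the phase is random. The content of (i) is that nothing else prevents honest inference at the least squares rate. When (R) holds and (O) fails, honesty costs a bounded factor in length. We do not determine the exact value of this factor.

\section{Examples of designs}

\subsection{ANOVA and regularly varying designs}

Consider a design made of columns of the following two types, either of which may be absent:
\begin{itemize}
\item the indicators of a partition of $W$ into a fixed number of blocks, whose relative lengths converge to positive limits;
\item regularly varying sequences with distinct indices $\gamma_j>-1/2$, which are nonzero if the indicators are present.
\end{itemize}
Let $\mathcal V\subset\mathbb L^2(0,1)$ be spanned by the indicators of the limiting intervals and by the functions $t^{\gamma_j}$.

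\begin{Cor}\label{cor:reg}
For such a design, no sequence of contrasts has property \textup{(O)}. If $\cN\subset V$ and $U\ne\{0\}$, all the sequences of contrasts in $U$ have property \textup{(R)} if and only if $t^r\notin\mathcal V$.

In particular, suppose that the regularly varying columns are the powers $i^{\gamma_j}$, and take for $r$ the smallest non-negative integer with $t^r\notin\mathcal V$. Then a sequence of contrasts has property \textup{(R)} if and only if it is orthogonal to $\cN$ for large $n$.
\end{Cor}

Differences of group effects therefore have honest intervals at the least squares rate, with or without a polynomial trend in the model. In the model with columns $1$ and $i^\gamma$, the slope has such intervals exactly when $\gamma\ne1$. With columns $1$ and $i\log i$, it does not.

\begin{Rem}
For two consecutive groups of size $k=n/2$ and the difference of their means, one has
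\[
\omega(\alpha)\le4/\sqrt\alpha\qquad\text{for }n\ge8/\alpha,
\]
so that \eqref{eq:interval} is explicit. Indeed, suppose that the event in the definition of $\omega$ occurs on $W_s$ and on $W_{s+h}$, with $0<h\le k/2$. On the first group of $W_{s+h}$, one fitted vector is constant, while the other jumps by more than $2L/\sqrt n$ at distance $h$ from the end. The two fits are within distance $2$ there, so $4\ge(4L^2/n)\,h(k-h)/k$ and $h\le2n/L^2$. A block of length $\lfloor k/2\rfloor+1$ thus contains at most $1+2n/L^2$ occurrences. By stationarity, the probability of the event is at most $4/n+8/L^2$.
\end{Rem}

\subsection{Designs with a continuous spectral measure}

Let $x_{i,j}$, $i\ge1$, be finitely many sequences, and put $d_j(n)^2=\sum_{i\le n}x_{i,j}^2$. Hannan's assumptions are that $d_j(n)\to\infty$, that $\max_{i\le n}|x_{i,j}|/d_j(n)\to0$, that the limits
\[
R_{jl}(k)=\lim_{n\to\infty}\sum_{i=1}^{n-k}\frac{x_{i,j}x_{i+k,l}}{d_j(n)d_l(n)}
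\]
exist, and that $R(0)$ is positive definite. The $R(k)$ are then the Fourier coefficients of a matrix measure $F_X$.

\begin{Cor}\label{cor:cont}
Suppose that the design consists of a basis of $\cN$ and of columns satisfying Hannan's assumptions and \textup{(B)}, with $F_X$ free of atoms. Then every sequence of contrasts in $U$ has property \textup{(O)}.
\end{Cor}

By the ergodic theorem, this covers almost every path of a centered, stationary, ergodic regressor process with finite nonsingular covariance matrix and continuous spectral measure.

\begin{Rem}
Some regular designs, for which $F_X$ is a point mass at zero, also have property \textup{(O)}. Take an intercept and the column $x_i=\xi_{\lceil\sqrt i\,\rceil}$, where the $\xi_k$ are independent symmetric signs. This is a comparison of two treatments allocated at random to growing blocks. Hoeffding's inequality on a grid of $n^2$ frequencies gives $\tau_n=O(n^{-1/4}\sqrt{\log n})$ almost surely, and Theorem~\ref{th:geom} applies.
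\end{Rem}

\section{Proofs}

We shall often use the following counting identity. If $(E_s)_{s\in\ZZ}$ is a stationary sequence of events, then $m\,\PP(E_0)$ is the expected number of these events that occur in a block of length $m$.

\subsection{Proposition~\ref{prop:class}}

It is enough to approximate the law of $(\epsilon_1,\dots,\epsilon_n)$ in total variation by bounded processes of $\cH$. By clipping the values, we may assume that $\epsilon$ is bounded. Fix $\eta\in(0,1)$.

Let $(\zeta^{(j)})_{j\in\ZZ}$ be i.i.d.\ random sequences. With probability $1-\eta$, $\zeta^{(j)}$ is a copy of $\epsilon$. Otherwise it is a constant sequence, chosen so that $\zeta^{(j)}$ is centered. Let $(B_j)$ be independent Bernoulli variables of parameter $\eta$, independent of these sequences. Let $j(i)$ be the largest $j\le i$ with $B_j=1$, and put $\epsilon'_i=\zeta^{(j(i))}_{i-j(i)}$.

This process is stationary, bounded, centered and adapted to $\cF_i=\sigma(B_j,\zeta^{(j)};\,j\le i)$. Moreover $\EE(\epsilon'_k|\cF_0)=O((1-\eta)^k)$, so $\epsilon'\in\cH$. On an event of probability $(1-\eta)^n$, the vector $(\epsilon'_1,\dots,\epsilon'_n)$ is a stretch of a single copy of $\epsilon$, at a position independent of that copy. Letting $\eta\to0$ ends the proof. \qed

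\subsection{Theorem~\ref{th:finite}}

\begin{lem}\label{lem:glue}
Let $\epsilon$ be any stationary process and let $\sigma>0$. There is a process $Z$ such that $(\epsilon,Z)$ is stationary and, for every $K>0$,
\[
\PP\big(\hat\sigma\le\sigma,\ \|Z-P\epsilon\|_W>K\sigma\big)\le\frac8K .
\]
\end{lem}

\begin{proof}
Let $v^{(s)}$ be the projection of $\epsilon\mathbf 1_{W_s}$ on $V_s$, and let $e^{(s)}=\epsilon\mathbf 1_{W_s}-v^{(s)}$. Define
\[
\hat\sigma_s^2=\frac1n\sum_{|t-s|<n}\|Q_{s,t}e^{(s)}\|^2,\qquad g_s=\mathbf 1_{\{\hat\sigma_s\le\sigma\}},
\]
so that $v^{(0)}=P\epsilon$ and $\hat\sigma_0=\hat\sigma$. We average the fits of the good windows that cover a given point:
\[
c_i=\sum_{t:\,i\in W_t}g_t,\qquad Z_i=\frac1{c_i}\sum_{t:\,i\in W_t}g_t\,v^{(t)}_i ,
\]
with $Z_i=0$ if $c_i=0$. This construction commutes with the shift, so $(\epsilon,Z)$ is stationary.

On $W\cap W_t$ we have $v^{(0)}-v^{(t)}=e^{(t)}-e^{(0)}$, and the left side belongs to the range of $Q_{0,t}$. Hence
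\[
\|v^{(0)}-v^{(t)}\|^2_{W\cap W_t}\le2\|Q_{0,t}e^{(0)}\|^2+2\|Q_{t,0}e^{(t)}\|^2 .
\]
Put $\Lambda=\sum_{|t|<n}g_0g_t\|v^{(0)}-v^{(t)}\|^2_{W\cap W_t}$. By stationarity,
\[
\EE\big(g_t\|Q_{t,0}e^{(t)}\|^2\big)=\EE\big(g_0\|Q_{0,-t}e^{(0)}\|^2\big).
\]
It follows that $\EE\Lambda\le4n\,\EE(g_0\hat\sigma_0^2)\le4n\sigma^2$, and so $\PP(\Lambda>nK\sigma^2)\le4/K$.

We now bound the $c_i$ from below. Let $\ell=\lfloor n/2\rfloor+1$, and let $E_s$ be the event that $g_s=1$ and $\sum_{s\le t<s+\ell}g_t<n/K$. In a block of length $\ell$, fewer than $n/K$ of these events occur, since the sum attached to the first one counts all of them. Thus $\PP(E_0)\le2/K$, and the same bound holds with time reversed. For $i\in W$, the set $\{t:i\in W_t\}$ is a block of length $n$ containing $0$. It therefore contains $[0,\ell)$ or $(-\ell,0]$. Consequently
\[
\PP\Big(g_0=1,\ \min_{i\in W}c_i<n/K\Big)\le4/K .
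\]
If $g_0=1$, $\min_{W}c_i\ge n/K$ and $\Lambda\le nK\sigma^2$, Jensen's inequality gives $\|Z-v^{(0)}\|_W^2\le K\Lambda/n\le K^2\sigma^2$.
\end{proof}

\paragraph{Coverage and upper bound.}
Apply the lemma with $K=8/\delta$. Suppose that $\hat\sigma\le\sigma$. Outside an event of probability at most $\delta$, we have $\dist(Z,V)\le K\sigma$ and
\[
|\hat\theta-\theta|=|\langle a,P\epsilon\rangle|\le|\langle a,Z\rangle|+K\sigma .
\]
By \eqref{eq:omega}, $|\langle a,Z\rangle|\le K\sigma\,\omega(\alpha-\delta)$ outside a further event of probability at most $\alpha-\delta$. The interval \eqref{eq:interval} is therefore honest.

If the errors are centered with covariance matrix at most $I$, the same is true of $\hat\epsilon$. Hence
\begin{equation}\label{eq:sigma}
\EE\hat\sigma^2\le4p .
\end{equation}
With $\sigma^2=8p/\delta$, each of the events $\{\hat\sigma>\sigma\}$ and $\{|\hat\theta-\theta|>\sqrt{2/\delta}\}$ has probability at most $\delta/2$. The upper bound follows, since $8\sqrt8+\sqrt2<25$.

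\paragraph{Lower bound.}
Let $C$ be honest and satisfy \eqref{eq:rho}. Let $Z$ be stationary, and let $\xi$ be a standard Gaussian white noise independent of $Z$. Take $\beta=0$ and $\epsilon=\xi+Z$, and consider the event
\[
G=\{\dist(Z,V)\le2\delta,\ |\langle a,Z\rangle|>L\}.
\]
Given $Z$, the law of $Y$ is $N(Z,I)$. On $G$, its total variation distance to $N(PZ,I)$ is at most $2\delta/\sqrt{2\pi}\le\delta$. The law $N(PZ,I)$ belongs to the Gaussian linear model, with parameter $\theta=\langle a,Z\rangle$. Under this law, $0\notin C$ with probability at least $1-\delta$. Therefore
\[
\alpha\ge\PP(0\notin C)\ge(1-2\delta)\PP(G)\ge\PP(G)-2\delta .
\]
As $Z$ is arbitrary, $L\ge2\delta\,\omega(\alpha+2\delta)$.

If we had $L<2\delta$, the same comparison between $N(2\delta a,I)$ and $N(0,I)$ would give $\alpha\ge1-2\delta$, which is excluded. Thus $L\ge2\delta\max(1,\omega(\alpha+2\delta))$. \qed

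\subsection{Theorem~\ref{th:asym}}

We need Hannan's theorem for triangular arrays of weights. For completeness we give the usual martingale proof.

\begin{lem}\label{lem:clt}
Let $\epsilon\in\cH$. For every finitely supported $w$, $\|\langle w,\epsilon\rangle\|_{\mathbb L^2}\le\Theta\|w\|$. If $w$ depends on $n$, with $\|w\|$ bounded, $\max_i|w_i|\to0$ and $\operatorname{Var}\langle w,\epsilon\rangle\to\varsigma^2$, then $\langle w,\epsilon\rangle$ converges in law to $N(0,\varsigma^2)$.
\end{lem}

\begin{proof}
Write $\langle w,\epsilon\rangle=\sum_k\sum_jw_{j+k}\mathcal P_j(\epsilon_{j+k})$. The $k$-th inner sum has norm $\|w\|\,\|\mathcal P_0(\epsilon_k)\|_{\mathbb L^2}$. This proves the inequality, and it reduces the second claim to the sum over $|k|\le k_0$, with $k_0$ fixed.

The variables $\sum_{|k|\le k_0}w_{j+k}\mathcal P_j(\epsilon_{j+k})$ are martingale differences in $j$, and they satisfy Lindeberg's condition. The sum of their conditional variances is a finite sum of terms $\sum_ju_j\,\zeta\circ\mathbb T^j$. Here $\zeta$ is integrable and $\cF_{-1}$-measurable, $\sum|u_j|$ is bounded, and $\max|u_j|\to0$.

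If $\zeta$ is bounded, then $\operatorname{Cov}(\zeta,\zeta\circ\mathbb T^j)\to0$ as $|j|\to\infty$, because $\cF_{-\infty}$ is trivial. The variance of such a term therefore tends to zero. By truncation, each term differs from its mean by $o(1)$ in $\mathbb L^1$. The martingale Central Limit Theorem \cite[Corollary 3.1]{HH} applies.
\end{proof}

\subsubsection{Part (i)}

Necessity follows from the lower bound of Theorem~\ref{th:finite}, since Gaussian white noise belongs to $\cH$. For sufficiency, take
\[
C_n=\bigcap_{j\ge1}C(\alpha2^{-j},\alpha2^{-j-1},j).
\]
This is an interval centered at $\hat\theta$, and it is honest at level $\alpha$. For each fixed $j$, its radius on $\{\hat\sigma\le j\}$ is bounded for large $n$. By \eqref{eq:sigma} and Lemma~\ref{lem:clt}, $\PP(\hat\sigma>j)\le4p\Theta^2/j^2$ and $\se_n\le\Theta$. This proves (R). \qed

\subsubsection{Part (ii), necessity}

Suppose that $\omega_n(2\alpha)>\eta>0$ along a subsequence, for some $\alpha<1/2$. There are stationary processes $Z$, depending on $n$, such that
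\[
G=\{\dist(Z,V)\le1,\ |\langle a,Z\rangle|>\eta\}
\]
has probability greater than $2\alpha$. Let $C_n$ be sets of level $\alpha$ as in (O). Take $\beta=0$ and $\epsilon=\xi+\lambda Z$, with $\xi$ as before and $\lambda=(z_\alpha+2)/\eta$.

Let $D=\{\sup_{x\in C_n}|x-\hat\theta|>z_\alpha+1\}$. On $G$, the Cauchy--Schwarz inequality gives
\[
N(\lambda Z,I)(D)\le e^{\lambda^2/2}\,N(\lambda PZ,I)(D)^{1/2}.
\]
By (O), the right side tends to zero uniformly in $Z$. On $G$ we also have $\PP(|\hat\theta|>z_\alpha+1\,|\,Z)\ge3/4$. Hence $\PP(0\notin C_n)\ge2\alpha(3/4-o(1))$, which contradicts honesty. Since $\omega_n$ is non-increasing, this proves necessity at all levels. \qed

\subsubsection{Part (ii), sufficiency}

Take $Z_j=n^{-1/2}\cos(j\lambda+\phi)$, where $\phi$ is uniform on $[0,2\pi]$ and $\lambda$ attains the supremum defining $\tau(a)$. Then $\|Z\|\le1$, and $|\langle a,Z\rangle|>\tau(a)/2$ with probability $2/3$. Thus
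\begin{equation}\label{eq:tau}
\omega(1/2)\ge\tau(a)/2 ,
\end{equation}
and our assumption implies that $\tau(a)\to0$.

Put $m=\lceil n\tau(a)\rceil$, $\tilde a=a\mathbf 1_{(m,n-m]}$ and $b=\|a-\tilde a\|$. Then $m=o(n)$, $m\ge\sqrt n$ by Parseval's identity, and $b\to0$ by (B). The translates $\tilde a^{(s)}=S^{-s}\tilde a$ are supported in $W$ for $|s|<m$. The Fourier transform of $\tilde a$ is bounded by $\sqrt n\,\tau(a)+b\sqrt{2m}$. Plancherel's identity therefore gives, for $y\in\ell^2(\ZZ)$,
\begin{equation}\label{eq:kappa}
\frac1m\sum_{s\in\ZZ}\langle\tilde a^{(s)},y\rangle^2\le\kappa^2\|y\|^2,\qquad\kappa=\sqrt{\tau(a)}+\sqrt2\,b\to0 .
\end{equation}

\paragraph{The interval.}
Let $0<\delta<\alpha/3$, $K=8/\delta$ and $\sigma=1/\delta$. For $|s|<m$, put $\hat T_s=\langle\tilde a^{(s)},\hat\epsilon\rangle$. Let $\hat q$ be the smallest non-negative number such that every block of length $m$ containing $0$ has at most $(\alpha-3\delta)m$ indices with $|\hat T_s|>\hat q$. If $\hat\sigma\le\sigma$, take the interval centered at $\hat\theta$ with radius
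\begin{equation}\label{eq:radius}
\hat q+|\hat T_0|+K\sigma\big(\omega(\delta)+b+\kappa/\sqrt\delta\big).
\end{equation}
Otherwise take $\mathbb R$.

\paragraph{Coverage.}
Let $\epsilon$ be any stationary process and let $Z$ be given by Lemma~\ref{lem:glue}. The sequence $T_s=\langle\tilde a^{(s)},\epsilon-Z\rangle$, $s\in\ZZ$, is stationary. With $y=(P\epsilon-Z)\mathbf 1_W$, we have $T_s=\hat T_s+\langle\tilde a^{(s)},y\rangle$ for $|s|<m$, and
\[
\hat\theta-\theta=\langle a,Z\rangle+T_0-\hat T_0+\langle a-\tilde a,y\rangle .
\]
Suppose that $\hat\sigma\le\sigma$. Outside an event of probability at most $2\delta$, we have $\|y\|\le K\sigma$ and $|\langle a,Z\rangle|\le K\sigma\omega(\delta)$. If the interval then misses $\theta$, necessarily
\[
|T_0|>\hat q+K\sigma\kappa/\sqrt\delta .
\]
By \eqref{eq:kappa}, at most $\delta m$ indices satisfy $|\langle\tilde a^{(s)},y\rangle|>K\sigma\kappa/\sqrt\delta$. So the event $E_0$ occurs, where $E_s$ is the event that every block of length $m$ containing $s$ has at most $(\alpha-2\delta)m$ indices $t$ with $|T_t|\ge|T_s|$.

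In a given block of length $m$, at most $(\alpha-2\delta)m$ of the events $E_s$ occur. To see this, consider among them the one with the smallest $|T_s|$, as in \cite[Lemma 1]{Har}. Hence $\PP(E_0)\le\alpha-2\delta$, and the interval is honest.

\paragraph{Length.}
Choose $\delta=\delta_n\to0$ so slowly that the last term of \eqref{eq:radius} tends to zero. This choice depends only on the design and the contrast. For the finitely many $n$ where the construction is not defined, take $C_n=\mathbb R$.

Let $\epsilon\in\cH$. Then $\PP(\hat\sigma>\sigma)\to0$. Also $\hat T_0=-\langle a-\tilde a,\hat\epsilon\rangle$ has $\mathbb L^2$-norm at most $\Theta b\to0$. It remains to bound $\hat q$, and we may assume that $\se_n$ converges to some $\varsigma\geq0$.

Put $T'_s=\langle\tilde a^{(s)},\epsilon\rangle$. By \eqref{eq:kappa},
\begin{equation}\label{eq:resid}
\frac1m\sum_{|s|<m}(\hat T_s-T'_s)^2\le\kappa^2\|P\epsilon\|^2=o_{\PP}(1).
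\end{equation}
The covariance operator of $\epsilon$ on $\ell^2(\ZZ)$ has norm at most $\Theta^2$, so \eqref{eq:kappa} also gives
\[
\frac1m\sum_s\operatorname{Cov}(T'_s,T'_t)^2\le\kappa^2\Theta^4 .
\]
For each $t$, the covariance thus exceeds $\sqrt\kappa$ in absolute value for only $o(m)$ indices $s$. Along any sequence of the remaining pairs, $(T'_s,T'_t)$ converges in law to two independent $N(0,\varsigma^2)$ variables, by Lemma~\ref{lem:clt} and (L).

Let $\varphi$ be bounded and Lipschitz, and fix $\eta>0$. It follows that the average of $\varphi(T'_s)$ over a given block of length $\lceil\eta m\rceil$ converges in $\mathbb L^2$ to $\int\varphi\,dN(0,\varsigma^2)$. Cut $(-m,m)$ into such blocks, let $\eta\to0$ and use \eqref{eq:resid}. We find that the averages of $\varphi(\hat T_s)$ converge in probability to the same limit, uniformly over the blocks of length $m$ containing $0$. Therefore $\hat q\le z_\alpha\varsigma+o_{\PP}(1)$. The radius does not depend on $\beta$, so (O) is proved. \qed

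\subsection{Theorem~\ref{th:geom}}

Suppose first that $\langle a,\nu\rangle\ne0$ for some $\nu\in\cN$. The polynomial $s\mapsto\langle a,S^s\nu\rangle$ has fewer than $r$ zeros. Repeat the restriction of $\lambda\nu$ to $[1,M]$ periodically, and apply a uniform random shift. With probability at least $1-(n+r)/M$, the resulting stationary process $Z$ satisfies $\dist(Z,V)=0$ and $\langle a,Z\rangle\ne0$. Taking $M$ large, and then $\lambda$ large, gives $\omega(\alpha)=\infty$.

In the rest of the proof we write $|x|_J=\dist_J(x,\cN)$. If $b_n(\delta)\le1/2$ and $(\delta n,n-\delta n]\subset J\subset W$, then every $v\in V$ satisfies
\begin{equation}\label{eq:core}
\|v\|_J\ge\tfrac{\sqrt3}2\|v\|_W,\qquad |v|_J\ge\tfrac{\sqrt3}2|v|_W .
\end{equation}
The second inequality follows from the first because $\cN\subset V$. In the proof of part (i), the spaces $\cN$, $U$ and $V$ are complexified when they are applied to complex sequences, and \eqref{eq:core} remains true.

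\subsubsection{Part (i), necessity}

Suppose that $\|u-w\|_W\to0$ along a subsequence, where $u\in U$, $\|u\|=1$ and $S^qw-\mu w\in\cN$. Fix $\delta$ with $\limsup b_n(\delta)<1/2$, and let $h=q\lfloor\delta n/q\rfloor$. We have
\[
|w|_{(h,n]}=|\mu|^{h/q}\,|w|_{(0,n-h]} .
\]
By \eqref{eq:core}, $|\mu|^{h/q}\in[1/2,2]$ for large $n$. So there is $c>0$ such that
\begin{equation}\label{eq:mu}
c\le|\mu|^k\le1/c\qquad\text{for }0\le kq\le n .
\end{equation}

Normalizing the real or the imaginary part of $u$, we get a contrast $a\in U$ with $|\sum a_iw_i|\ge1/2$ for large $n$. Take $\operatorname{Re}(e^{\ii\phi}w)$ on $[1,2n]$, with $\phi$ uniform on $[0,2\pi]$. Repeat it periodically and apply an independent uniform shift. Call the result $Z$.

With probability at least $1/(2q)$, the shift is of the form $kq$ with $0\le kq\le n$. On $W$, the process $Z$ is then equal to $\operatorname{Re}(e^{\ii\phi}\mu^kw)$ plus an element of $\cN$. In that case $\dist(Z,V)\le\|u-w\|_W/c$, and $|\langle a,Z\rangle|\ge c/4$ with conditional probability at least $2/3$. Hence $\omega_n(1/(4q))\to\infty$ along the subsequence, and (R) fails. \qed

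\subsubsection{Part (i), sufficiency}

We use the following finite version of the stability theorem of Hyers \cite{Hy}.

\begin{lem}\label{lem:hyers}
Let $\varphi:\{0,\dots,M\}\to\mathbb C$ satisfy $|\varphi(j+l)-\varphi(j)-\varphi(l)|\le\eta$ whenever $j+l\le M$. Then $|\varphi(j)-j\varphi(M)/M|\le3\eta$ for all $j$.
\end{lem}

\begin{proof}
We may assume that $\varphi(M)=0$. Let $D=\max|\varphi|$. For $j\le M/2$ we have $|\varphi(j)|\le(D+\eta)/2$. For $j>M/2$ we have $|\varphi(j)|\le|\varphi(M-j)|+\eta$. Hence $D\le D/2+3\eta/2$.
\end{proof}

Suppose that some sequence of contrasts in $U$ does not have property (R). By Theorem~\ref{th:asym}, $\omega_n(\alpha)\to\infty$ along a subsequence, for some $\alpha$. Put $\alpha_1=\alpha$ and $\alpha_{k+1}=\alpha_k^2/4$. We shall prove that, for every small $\delta$, there is an integer $q\le5/\alpha_p^2$ such that
\begin{equation}\label{eq:goal}
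\liminf_n\Delta_n(q)\le51\,\limsup_nb_n(7\delta).
\end{equation}
As $\delta\to0$, one value of $q$ occurs infinitely often. By (B), this value satisfies $\liminf_n\Delta_n(q)=0$, as required.

Fix $\delta<1/20$ with $\limsup b_n(7\delta)<1/2$. Put
\[
m=\lfloor\delta n\rfloor,\qquad b=b_n(7\delta),\qquad J_l=(lm,n-lm] .
\]
For $0\le s<m$ we have $J_1\subset W_s$. For large $n$, every $v\in V_s$ satisfies
\begin{equation}\label{eq:strip}
\|v\|_{W_s\setminus J_6}\le b\,\|v\|_{W_s},\qquad\|v\|_{W_s}\le2\|v\|_{J_6}.
\end{equation}
We pass to subsequences freely. All the terms $o(1)$ below are uniform in the shifts, for this fixed $\delta$.

\paragraph{Step 1: an almost invariant space.}
The idea of taking a maximal dimension comes from density arguments for the Skolem--Mahler--Lech problem; see for instance \cite{BGT}. Call a \emph{$k$-system} the following data, given along a subsequence:
\begin{itemize}
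\item a space $F\supset\cN$ of complex sequences on $\ZZ$, of dimension $r+k$, on which $\|\cdot\|_{J_1}$ is a norm;
\item a set of integers $A\subset[0,m)$ with $\#A\ge\alpha_km$, such that $\dist_{W_s}(f,V_s)=o(1)\|f\|_{J_1}$ uniformly in $f\in F$ and $s\in A$.
\end{itemize}

There is a $1$-system. Indeed, by the counting identity there are numbers $L_n\to\infty$, a real sequence $x$ and a set $A$ with $\#A\ge\alpha m$, such that
\[
\dist_{W_s}(x,V_s)\le1,\qquad|\langle a,S^sx\rangle|>L_n\qquad(s\in A).
\]
By \eqref{eq:strip}, $|x|_{J_1}\ge L_n/2-1$, so we can take $F=\cN+\mathbb Cx$.

Any $k$-system has $r+k\le p$, since the unit sphere of $F$ is within $o(1)$ of a space of dimension at most $p$ in $\ell^2(J_1)$. Fix a system with $k$ maximal, and equip $F$ with the norm $\|\cdot\|_{J_1}$. By \eqref{eq:strip}, for large $n$,
\begin{equation}\label{eq:three}
\|f\|_{J_1}\le\|f\|_{W_s}\le3\|f\|_{J_6}\qquad(f\in F,\ s\in A).
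\end{equation}

Let $H$ be the set of integers $h$ such that $\#(A\cap(A-h))\ge\alpha_{k+1}m$. It is a symmetric subset of $(-m,m)$ containing $0$. Since $\sum_h\#(A\cap(A-h))=(\#A)^2$, we have $\#H\ge\alpha_k^2m/2$.

Let $h\in H$, $f\in F$ with $\|f\|_{J_1}=1$, and $s\in A\cap(A-h)$. Then
\[
\dist_{W_s}(S^hf,V_s)=\dist_{W_{s+h}}(f,V_{s+h})=o(1),\qquad\|S^hf\|_{J_1}\le\|f\|_{W_{s+h}}\le3 .
\]
If $\dist_{J_1}(S^hf,F)$ stayed away from zero along some choice of $n$, $h$ and $f$, then $F+\mathbb CS^hf$ and $A\cap(A-h)$ would form a $(k+1)$-system. By maximality,
\begin{equation}\label{eq:H}
\dist_{J_1}(S^hf,F)=o(1)\|f\|_{J_1}\qquad(h\in H,\ f\in F).
\end{equation}

\paragraph{Step 2: from $H$ to an arithmetic progression.}
Let $q=\gcd H$ and $h^*=\max H$. For large $n$ we have $q\le5/\alpha_k^2$ and $h^*\ge\alpha_k^2m/5$. We may assume that $q$ does not depend on $n$. Put $G=q\ZZ\cap[-m,m]$.

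The group $q\ZZ/h^*\ZZ$ has at most $m$ elements. The image of $H$ is a symmetric generating set, which contains $0$ and has at least $\alpha_k^2m/5$ elements. In the corresponding Cayley graph, the unit balls centered at every third point of a geodesic are disjoint. The diameter is therefore at most $15/\alpha_k^2$. Adding a bounded number of terms $\pm h^*$, we see that every $h\in G$ is a sum of a bounded number of elements of $H$.

These elements can be ordered so that all the partial sums stay in $[-m,m]$. It suffices to choose, as long as possible, a term whose sign is opposite to that of the current sum. A shift by at most $m$ maps $J_2$ into $J_1$, so iterating \eqref{eq:H} gives
\[
\dist_{J_2}(S^hf,F)=o(1)\|f\|_{J_1}\qquad(h\in G,\ f\in F).
\]

For $h\in G$, let $M_hf$ be the projection of $S^hf$ on $F$ in $\ell^2(J_2)$. Then $M_0=I$, $M_h=S^h$ on $\cN$, and $\|M_h\|\le3$ by \eqref{eq:three}. Moreover $M_hM_{h'}f-S^{h+h'}f$ is $o(1)\|f\|_{J_1}$ in $\ell^2(J_3)$. Using \eqref{eq:three} again, we get
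\[
M_hM_{h'}=M_{h'}M_h+o(1),\qquad M_hM_{h'}=M_{h+h'}+o(1)\quad\text{if }h+h'\in G .
\]

Identify $F/\cN$ isometrically with $\mathbb C^k$. Along a subsequence, the set of matrices induced by the $M_h$ converges in the Hausdorff metric to a set of commuting matrices. These have a common eigenvector. Hence there is $f\in F$, with $\|f\|_{J_1}=|f|_{J_1}=1$, such that
\[
M_hf=\chi_hf+\nu_h+o(1)\qquad(h\in G),
\]
where $|\chi_h|\le3$, $\chi_0=1$, and $\nu_h\in\cN$ is bounded. The two relations between the $M_h$ become
\begin{gather}
(S^h-\chi_h)\nu_{h'}=(S^{h'}-\chi_{h'})\nu_h+o(1),\label{eq:comm}\\
\chi_{h+h'}=\chi_h\chi_{h'}+o(1),\qquad\nu_{h+h'}=\chi_{h'}\nu_h+S^h\nu_{h'}+o(1),\label{eq:cocycle}
\end{gather}
where \eqref{eq:cocycle} requires $h+h'\in G$. Taking $h'=-h$ shows that $|\chi_h|\ge1/4$ for large $n$.

\paragraph{Step 3: the sequence $f$ is close to a seasonal trend.}
We regard polynomials as functions of $i/n$. Then $S^h$ is the translation by $h/n$, and the operator bounds below are uniform in $n$. We claim that there are a polynomial $\nu$ and a number $\zeta\neq0$, with $|\zeta|^{n}$ bounded away from $0$ and $\infty$, such that $g_i=\zeta^{-i}(f_i-\nu_i)$ satisfies
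\begin{equation}\label{eq:inv}
\|S^hg-g\|_{J_2}=o(1)\qquad(h\in G,\ h\ge0).
\end{equation}
In addition, either $\nu\in\cN$, or $\zeta=1$ and $\deg\nu\le r$. After passing to a subsequence, there are two cases.

\emph{First case: $|\chi_{h_0}-1|$ stays away from zero for some $h_0=h_0(n)\in G$.} On $\cN$, the operator $S^{h_0}-1$ is bounded and nilpotent, so $S^{h_0}-\chi_{h_0}$ has a bounded inverse. Put $\nu=(S^{h_0}-\chi_{h_0})^{-1}\nu_{h_0}$. By \eqref{eq:comm}, $\nu_h=(S^h-\chi_h)\nu+o(1)$. Hence
\[
S^h(f-\nu)=\chi_h(f-\nu)+o(1)\quad\text{in }\ell^2(J_2).
\]
Let $\varphi(0)=0$ and let $\varphi(1)$ be a logarithm of $\chi_q$. For $1\le j<M=\lfloor m/q\rfloor$, let $\varphi(j+1)$ be the logarithm of $\chi_{(j+1)q}$ nearest to $\varphi(j)+\varphi(1)$. By \eqref{eq:cocycle}, the quantity $\varphi(j+l)-\varphi(j)-\varphi(l)$ is within $o(1)$ of $2\pi\ii\ZZ$. It vanishes for $l=0$ and changes by $o(1)$ when $l$ increases by one, so it is $o(1)$.

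Lemma~\ref{lem:hyers} gives $\chi_h=\zeta^h(1+o(1))$ for $h\in G$, $h\geq0$, where $\zeta=\exp(\varphi(M)/(Mq))$. Since $|\zeta|^{Mq}\in[1/4,3]$, the claim follows.

\emph{Second case: $\chi_h=1+o(1)$ uniformly in $h$.} Take $\zeta=1$. If $r=0$, take $\nu=0$. Otherwise let $h_0=\max G$, so that $h_0/n\to\delta$. The operator $S^{h_0}-1$ maps the polynomials of degree at most $r$ onto $\cN$. Its kernel consists of the constants, and its inverse modulo constants is bounded. Choose a bounded $\nu$ of degree at most $r$ with $(S^{h_0}-1)\nu=\nu_{h_0}$, and put $\nu'_h=\nu_h-(S^h-1)\nu$. Then
\[
S^hg=g+\nu'_h+o(1)\quad\text{in }\ell^2(J_2).
\]
By \eqref{eq:comm}, $(S^{h_0}-1)\nu'_h=o(1)$. So $\nu'_h$ is within $o(1)$ of a constant sequence $c_h$, and we can take $c_{h_0}=0$. By \eqref{eq:cocycle}, $c_{h+h'}=c_h+c_{h'}+o(1)$ in norm. Lemma~\ref{lem:hyers} gives $c_h=o(1)$ in norm for $h\ge0$, and the claim follows again.

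Every multiple $h$ of $q$ in $(0,n)$ is a sum of $O(1/\delta)$ positive elements of $G$. By \eqref{eq:inv}, $\|S^hg-g\|_{J_2\cap(J_2-h)}=o(1)$ for all such $h$. Summing the squares over $h$, we get
\[
\sum_{i,j\in J_2,\ i\equiv j\ (\mathrm{mod}\ q)}|g_i-g_j|^2=o(n).
\]
Let $\pi$ be the $q$-periodic sequence whose values are the means of $g$ over the residue classes in $J_2$. Then $\|g-\pi\|_{J_2}=o(1)$. The sequence $w_i=\zeta^i\pi_i+\nu_i$ belongs to $\mathcal E_q$, and $\|f-w\|_{J_2}=o(1)$.

\paragraph{Step 4: the ends of the window.}
Choose $s\in A$ and $v\in V_s$ with $\|f-v\|_{W_s}=o(1)$. Then
\[
\|v-w\|_{J_2}=o(1),\qquad|v|_{W_s}\ge1-o(1),\qquad\|v\|_{W_s}\le3+o(1).
\]
By \eqref{eq:strip}, both $\|v\|_{W_s\setminus J_2}$ and $\|w\|_{J_2\setminus J_6}$ are at most $3b+o(1)$.

Let $h$ be a multiple of $q$ in $[3m,4m]$, and write $S^{\pm h}w=\mu_\pm w+\nu_\pm$ with $\nu_\pm\in\cN$. We have $\|S^{\pm h}w\|_{J_6}\le\|w\|_{J_2}\le1+o(1)$, while $|w|_{J_6}\ge1/3-o(1)$ by \eqref{eq:three}. For large $n$, it follows that $|\mu_\pm|\le4$ and $\|\nu_\pm\|_{J_6}\le6$. By \eqref{eq:strip}, $\|\nu_\pm\|_{J_2\setminus J_6}\le12b$. Therefore
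\[
\|S^{\pm h}w\|_{J_2\setminus J_6}\le24b+o(1).
\]
Each of the two pieces of $W_s\setminus J_2$ is carried into $J_2\setminus J_6$ by a translation of length $h$. Hence $\|w\|_{W_s\setminus J_2}\le48b+o(1)$, and
\[
\|v-w\|_{W_s}\le51b+o(1).
\]
The set $\mathcal E_q$ is invariant under shifts, scalar multiples and addition of elements of $\cN$. Shift back to $W$, subtract the projection of $v$ on $\cN$, and normalize. This gives \eqref{eq:goal}. \qed

\subsubsection{Part (ii)}

Necessity follows from \eqref{eq:tau} and Theorem~\ref{th:asym}. Conversely, assume that $\tau_n\to0$. Fix $\alpha$ and $L>0$, and suppose that $\omega_n(\alpha)>L$ for infinitely many $n$ and some contrasts in $U$.

Put $\Lambda=1+1/L$. Choose $\delta$ with $b_n(\delta)\le1/(10\Lambda)$ for large $n$, and let $m=\lfloor\delta n\rfloor$. Write $\Pi_s$ for the projection on $S^{-s}U$. By the counting identity, there are a sequence $x$ and a set $A\subset[0,m)$ with $\#A\ge\alpha m$, such that
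\[
\dist_{W_t}(x,V_t)\le1,\qquad\|\Pi_tx\|>L\qquad(t\in A).
\]
Let $s\in A$ minimize $\|\Pi_sx\|$. After subtracting an element of $\cN$ from $x$, we may assume that $y=x\mathbf 1_{W_s}$ is orthogonal to $\cN$. For every $t\in A$, we then have
\[
0<\|y\|\le\|\Pi_sx\|+1\le\Lambda\|\Pi_tx\| .
\]
Apply \eqref{eq:core} to the projection of $x$ on $V_t$, with $J=W_s\cap W_t$. This gives $\|x\|_{W_t}\le2\|y\|+3\le5\Lambda\|\Pi_tx\|$. On $W_t$, the difference $x-y$ vanishes except on $W_t\setminus W_s$. Hence
\[
\|\Pi_t(x-y)\|\le b_n(\delta)\|x\|_{W_t}\le\tfrac12\|\Pi_tx\| ,
\]
and so $\|\Pi_ty\|\ge\|y\|/(2\Lambda)$ for $t\in A$. Plancherel's identity, applied to each vector of an orthonormal basis of $U$, now yields
\[
\frac{\alpha m}{4\Lambda^2}\|y\|^2\le\sum_{t\in\ZZ}\|\Pi_ty\|^2\le p\,n\,\tau_n^2\|y\|^2 .
\]
This is impossible for large $n$. Thus $\omega_n(\alpha)\to0$, and Theorem~\ref{th:asym} gives (O). \qed

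\subsection{Corollary~\ref{cor:reg}}

Embed $\mathbb R^n$ isometrically in $\mathbb L^2(0,1)$ by $v\mapsto\sqrt n\,v_{\lceil nt\rceil}$. By Karamata's theorem, a normalized regularly varying column of index $\gamma$ converges pointwise to $\sqrt{2\gamma+1}\,t^\gamma$. The norms agree, so the convergence also holds in $\mathbb L^2$. The limits of the columns are linearly independent. Hence every sequence of unit vectors of $V$ has a subsequence converging to a unit vector of $\mathcal V$. In particular, (B) and (L) hold.

A limit of contrasts has a nonzero Fourier coefficient on $(0,1)$. So $\tau(a)$ does not tend to zero, and (O) fails by \eqref{eq:tau} and Theorem~\ref{th:asym}.

If $t^r\in\mathcal V$, the sequence $i^r$, which belongs to $\mathcal E_1$, shows that $\Delta_n(1)\to0$. Conversely, suppose that $\Delta_n(q)\to0$ along a subsequence. The corresponding vectors $u$ and $w$ have a common limit point $g\ne0$ in the complexification of $\mathcal V$, and $g$ is orthogonal to the polynomials of degree less than $r$.

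Fix $s\in(0,1)$, smaller than the lengths of all the limiting groups. Pass to the limit in the relation $S^{kq}w-\mu^kw\in\cN+\ii\cN$, with $k=\lfloor sn/q\rfloor$, and use \eqref{eq:mu}. We obtain $\chi\ne0$ such that
\[
g(t+s)-\chi g(t)\quad\text{is a polynomial of degree less than $r$, almost everywhere on }(0,1-s).
\]
If $g$ had a jump at $t_0$, then $g(\cdot+s)$ would have a jump at $t_0-s$, where $g$ is continuous. So $g$ has no jump, and it is a combination of powers of $t$. The relation shows that $g$ extends analytically across $0$, so $g$ is a polynomial. Its degree $d$ is at least $r$, by orthogonality. Comparing leading coefficients gives $\chi=1$, and then $d=r$. Thus $t^r\in\mathcal V$.

The corollary now follows from Theorems~\ref{th:asym} and~\ref{th:geom}. \qed

\subsection{Corollary~\ref{cor:cont}}

Let $x$ be one of the additional columns, normalized, and let $\psi(\lambda)=\sum_{j\le n}x_je^{\ii j\lambda}$. The probability measures $|\psi|^2d\lambda/2\pi$ converge weakly on the circle to a diagonal entry of $F_X$, because their Fourier coefficients converge.

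Suppose that $\tau(x)\ge\eta>0$ along a subsequence. Since $|\psi'|\le n^{3/2}$, we have $|\psi|\ge\eta\sqrt n/2$ on an arc of length $\eta/n$. This arc has mass at least $\eta^3/(8\pi)$, so the limit measure has an atom. This is excluded, and therefore $\tau(x)\to0$.

Approximating polynomials in $\mathbb L^2(0,1)$ by trigonometric polynomials, we deduce that $x$ is asymptotically orthogonal to $\cN$. Since $R(0)$ is positive definite, every unit vector of $U$ is within $o(1)$ of a bounded combination of the normalized additional columns. Hence $\tau_n\to0$, and the whole design satisfies (B) and (L). Theorem~\ref{th:geom} applies. \qed

\end{document}
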